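\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hit}{\varphi^\star}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{\bf Solving Ergodic Perfect Information Stochastic Games\\
by Restarted Incremental Value Iteration: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akian, Gaubert, Qu and Saadi (2019) proved that perfect information
stochastic mean payoff games can be solved approximately in nearly linear
time, and in sublinear time, when some state is reached in bounded expected
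time under all policies. We give a short, self-contained proof of this
theorem. It rests on two estimates. First, a maximum principle bounds the
distance between two vectors by their residuals in the ergodic equation.
Second, a loop which samples and damps the increments of value iteration
halves the residual. The only external tool is the Azuma--Hoeffding
inequality. The proof also lowers the dependence on the hitting time bound
$H$, from $H^5$ and $H^6$ to $H^2$.
\end{abstract}

\section{Introduction}

{\bf Context.}
The mean payoff of a stochastic game with Shapley operator $T$ can be read
from the ergodic equation $\eta e+v=T(v)$, where $e$ is the all-ones vector.
With $|S|$ states and $|E|$ state-action triples, one exact evaluation of $T$
already costs $|S||E|$ operations. For discounted Markov decision processes
(MDPs), Sidford, Wang, Wu and Ye~\cite{SWWY} replaced most or all of these
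evaluations by sampling.

Akian, Gaubert, Qu and Saadi carried this over to mean payoff games. Suppose
that the rewards are bounded by $R$, and that a state $c$ is hit in expected
time at most $H$ under all policies. Their main
theorem~\cite[Thms.~7 and~8]{AGQS}, in which $H$ is written $1/(1-\lambda)$,
provides $\eta$ within $\epsilon$ and $v$ within $5H\epsilon$, with
probability $1-\delta$, in either of the times
\begin{equation}\label{e-old}
\tilde O\Big(\big(|S||E|+|E|H^5\big)\log\frac R\epsilon\,\log\frac1\delta\Big),
\qquad
\tilde O\Big(|E|\Big(\frac{H^4R^2}{\epsilon^2}+H^6\Big)\log\frac1\delta\Big),
\end{equation}
where $\tilde O$ hides polylogarithmic factors. It also provides a scaling
vector $\varphi$, which defines a Doob h-transform $T^\varphi$ of
$T$~\cite{AG}, and an $\epsilon$-approximation of the fixed point of
$T^\varphi$.

\medskip\noindent
{\bf Contribution.}
We prove this complexity theorem with the same hypotheses, the same model of
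computation and all the same outputs, and with every power of $H$
in~\eqref{e-old} replaced by $H^2$ (Theorem~\ref{th-main}). The algorithm
that achieves this is not the one of~\cite{AGQS}. It is a two-line loop with
fixed parameters, restarted logarithmically many times.

The proof follows a single quantity, the span of $T(v)-v$, which we call the
\emph{residual}. In the loop, each increment is obtained from the previous one
through a stochastic matrix and a damping factor $\gamma<1$. So the increments
start at the size of the residual and decay geometrically, \emph{whatever the
samples are}. The sampling error is then a martingale whose differences are
bounded in advance. The error due to damping is a small multiple of the old
and new residuals, and is absorbed. No auxiliary discounted fixed point enters
the argument.

\medskip\noindent
{\bf Comparison with other approaches.}
The ingredients have earlier sources. Offsets and error-halving epochs come
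from~\cite{SWWY}. Sampling successive increments is the recursive variance
reduction of Nguyen et al.~\cite{SARAH}. It was applied to discounted MDPs by
Jin, Karmarkar, Sidford and Wang~\cite{JKSW24}, and to mean payoff MDPs by
Lee, Bravo and Cominetti~\cite{LBC}, who also work with the span residual and
use that sampling does not increase the span. Without sampling, our loop is
value iteration for a discounted problem with corrected rewards, as in the
proximal reward method of~\cite{JKSW25} and the $\lambda$-targeting of Chen,
Wang, Chen and Si~\cite{CWCS}. Zurek and Chen~\cite{ZC} study bounds on the
distance to the solution in terms of the residual, under the name of Bellman
sharpness, and combine them with restarts. Lemma~\ref{l-error} is a two-player
bound of this kind, proved with the hitting time weights of Bertsekas and
Tsitsiklis~\cite{BT}. The closest works are~\cite{LBC,CWCS,ZC}, which treat
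one player. What we add is a way of combining these ideas whose whole
convergence analysis is Lemma~\ref{l-halve}.

Section~\ref{s-op} fixes the notation. Section~\ref{s-res} shows that a small
residual suffices, and Section~\ref{s-epoch} shows how to halve it. The
theorem is deduced in Section~\ref{s-erg}, and Section~\ref{s-comp} compares
the proof with the alternatives.

\section{Dynamic programming operators}\label{s-op}

\subsection{Shapley operators and the span seminorm}
The state space is $S=\{1,\dots,n\}$. In state $i$, player MIN picks $a$ in a
finite set $A_i$, then player MAX picks $b$ in a finite set $B_{i,a}$. MAX
receives $r_i^{ab}$, and the next state is drawn from the probability row
vector $P_i^{ab}$. Let $E$ be the set of triples $(i,a,b)$. We view $r$ as a
vector of $\R^E$ and $P$ as a stochastic matrix of size $|E|\times n$, and fix
$R>0$ with $\|r\|_\infty\leq R$. The Shapley operator is
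\[
T(v)=V(r+Pv),\qquad\text{where}\quad
V_i(q):=\min_{a\in A_i}\max_{b\in B_{i,a}}q_i^{ab}\quad(q\in\R^E).
\]
As $V_i$ is monotone and commutes with the addition of a constant,
\begin{equation}\label{e-mono}
V_i(q)-V_i(q')\leq\max_{a,b}\,(q-q')_i^{ab}.
\end{equation}
Write $\spn(x):=\max x-\min x\leq2\|x\|_\infty$ for the span seminorm. For
all $q,q',x$ and every stochastic matrix $Q$,
\begin{equation}\label{e-nonexp}
\spn\big(V(q)-V(q')\big)\leq\spn(q-q'),\qquad \spn(Qx)\leq\spn(x),
\end{equation}
the first inequality being~\eqref{e-mono} applied in both directions.
Products, inverses, absolute values and inequalities of vectors are entrywise.
As in~\cite{AGQS}, an arithmetic operation or a draw from a row $P_i^{ab}$
takes time $O(1)$.

\subsection{The mean payoff problem and its h-transform}
A pair of stationary policies amounts to a \emph{selection} $\pi$ of one
triple $(i,a,b)$ for each state $i$, and so defines a Markov chain $(X_k)$.
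Given a state $c$, let $h_i^\pi$ be the expectation of
$\inf\{k\geq1\mid X_k=c\}$ when $X_0=i$, and let $\hit_i:=\max_\pi h_i^\pi$.
We work throughout under the hypothesis of~\cite{AGQS}.

\begin{assumption}\label{a-hit}
We are given a state $c$ and a number $H$ such that $\hit\leq He$.
\end{assumption}

Note that $H\geq1$. The problem is to approximate the solution
$(\eta^\star,v^\star)\in\R\times\R^n$ of
\begin{equation}\label{e-erg}
\eta e+v=T(v),\qquad v_c=0.
\end{equation}
Its existence and uniqueness will come out of the proof
(Corollary~\ref{c-exist}). Since $T$ is nonexpansive in the sup-norm,
$T^k(0)/k\to\eta^\star e$, so $\eta^\star$ is the mean payoff.

The following objects are needed only to state the theorem in full. Let
$P_{(c)}$ be $P$ with its column $c$ set to zero. A \emph{scaling} is a
positive vector $\varphi$ such that
\begin{equation}\label{e-scal}
\varphi_i\geq1+\max_{a,b}P_{(c)i}^{ab}\,\varphi\qquad(i\in S).
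\end{equation}
Each $w\in\R^n$ can be written uniquely as $w=\eta e+\varphi^{-1}v$ with
$v_c=0$, namely with $\eta=w_c$ and $v=\varphi(w-w_ce)$. The h-transform is
$T^\varphi(w):=\varphi^{-1}\big(\eta(\varphi-e)+T(v)\big)$. Thus
$T^\varphi(w)-w=\varphi^{-1}(T(v)-v-\eta e)$, and the only fixed point of
$T^\varphi$ is $w^\star:=\eta^\star e+\varphi^{-1}v^\star$.

\section{Reduction from the mean payoff problem to a residual bound}
\label{s-res}

\subsection{Maximal hitting times}
The next equation is classical (see~\cite{BT}). We include the usual policy
improvement proof.

\begin{lemma}\label{l-hit}
For all $i\in S$, $\ \hit_i=1+\max_{a,b}P_{(c)i}^{ab}\,\hit$.
\end{lemma}
\begin{proof}
Let $Q_\pi$ be the square matrix formed by the rows of $P_{(c)}$ selected by
$\pi$. Then $h^\pi=\sum_{k\geq0}Q_\pi^ke$ is finite, so $Q_\pi^k\to0$, and
for all $x\in\R^n$,
\[
h^\pi-x=\sum_{k\geq0}Q_\pi^k\,(e+Q_\pi x-x).
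\]
Take for $x$ a vector $h^{\pi_0}$ with the largest sum of entries, and let
$\pi$ maximize every entry of $Q_\pi x$. Then
$g:=e+Q_\pi x-x\geq e+Q_{\pi_0}x-x=0$. Hence $h^\pi-x\geq g$, which forces
$g=0$. So $x$ solves the stated equation. The identity now gives
$h^{\pi'}\leq x$ for every $\pi'$, that is, $x=\hit$.
\end{proof}

\subsection{Vectors with small residuals are close}
The \emph{residual} of $v\in\R^n$ is
\[
\rho(v):=\spn\big(T(v)-v\big).
\]
It is unchanged when a constant is added to $v$. If $v_c=0$, then $\rho(v)=0$
means that $(T_c(v),v)$ solves~\eqref{e-erg}.

\begin{lemma}\label{l-error}
Let $v,v'\in\R^n$ and $s=\rho(v)+\rho(v')$. Then $\spn(v-v')\leq Hs$. If
$v_c=v'_c=0$, then also $|v-v'|\leq s\hit$ and $|T_c(v)-T_c(v')|\leq s$.
\end{lemma}
\begin{proof}
Adding constants, we may assume that $v_c=v'_c=0$. Put $y=v-v'$ and
$z=y-(T(v)-T(v'))$, so that $\spn(z)\leq s$. Let $t=\max_j y_j/\hit_j$ be
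attained at $i$. Since $y_c=0$, we have $t\geq0$ and $Py=P_{(c)}y$.
By~\eqref{e-mono} and Lemma~\ref{l-hit},
\[
y_i-z_i\leq\max_{a,b}P_{(c)i}^{ab}\,y\leq t(\hit_i-1)=y_i-t .
\]
So $0\leq t\leq\max z$. Exchanging $v$ and $v'$, we obtain altogether
\[
(\min z)\,\hit\leq y\leq(\max z)\,\hit,\qquad \min z\leq0\leq\max z .
\]
Hence $\spn(y)\leq Hs$, $|y|\leq s\hit$ and $|z_c|\leq s$, which are the
three claims.
\end{proof}

\section{Variance reduced value iteration on increments}\label{s-epoch}

An \emph{$m$-sample} of $P$ is the stochastic matrix $\hP$ whose row $(i,a,b)$
is the empirical distribution of $m$ fresh independent draws from $P_i^{ab}$.
Drawing it and multiplying it by a vector takes time $O(m|E|)$. Fix a
confidence parameter $L>0$ and put $p:=2|E|\exp(-L)$.

\begin{lemma}\label{l-azuma}
Let $\hP^0,\dots,\hP^{J-1}$ be successive $m$-samples. Suppose that each
$x^j\in\R^n$ is determined before $\hP^j$ is drawn, and that
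$\spn(x^j)\leq D$ for a constant $D>0$. Then, with probability at least $1-p$,
\[
\Big\|\sum_{j<J}(\hP^j-P)x^j\Big\|_\infty\leq D\sqrt{2JL/m}.
\]
\end{lemma}
\begin{proof}
The Azuma--Hoeffding inequality~\cite{Azuma} states that a sum of $N$
martingale differences, each at most $\beta$ in absolute value, exceeds
$\beta\sqrt{2NL}$ in absolute value with probability at most $2\exp(-L)$.
Each of the $|E|$ entries is such a sum, with one term per draw, $N=Jm$ and
$\beta=D/m$.
\end{proof}

Algorithm~\ref{alg-epoch} starts from a vector $v^0$ and an estimate $q^0$ of
$r+Pv^0$, called the \emph{offset}. With an exact offset, $\gamma=1$ and
$\hP^j=P$, it would be ordinary value iteration.

\begin{algorithm}[ht]
\caption{Damped incremental value iteration: $\texttt{Epoch}(v^0,q^0)$}
\label{alg-epoch}
\begin{algorithmic}[1]
\State $\gamma=1-1/(12H)$, \quad $J=\lceil36H\rceil$, \quad
       $m=\lceil2^{11}JL\rceil$
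\For{$j=0,\dots,J-1$}
  \State $v^{j+1}=V(q^j)$
  \State $q^{j+1}=q^j+\gamma\hP^j(v^{j+1}-v^j)$, where $\hP^j$ is a new
         $m$-sample
\EndFor
\State \Return $v^J$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l-halve}
Let $s>0$. If $\rho(v^0)\leq s$ and $\|r+Pv^0-q^0\|_\infty\leq s/16$, then
$\rho(v^J)\leq s/2$ with probability at least $1-p$.
\end{lemma}
\begin{proof}
Put $d^j=V(q^j)-v^j$ for $0\leq j\leq J$, so that $d^j=v^{j+1}-v^j$ for $j<J$.
By~\eqref{e-nonexp}, for every outcome of the draws,
\[
\spn(d^0)\leq\rho(v^0)+s/8\leq2s,\qquad
\spn(d^{j+1})\leq\spn(q^{j+1}-q^j)\leq\gamma\spn(d^j).
\]
Thus $\spn(d^j)\leq2s$ for all $j$, and $\spn(d^J)\leq2s\exp(-3)\leq s/8$.
By Lemma~\ref{l-azuma}, the vector $\xi=\sum_{j<J}(\hP^j-P)d^j$ satisfies
$\|\xi\|_\infty\leq s/16$ with probability at least $1-p$. Suppose that it
does.

Summing the updates gives $q^J=q^0+\gamma P(v^J-v^0)+\gamma\xi$, that is,
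\[
r+Pv^J-q^J=(r+Pv^0-q^0)-\gamma\xi+(1-\gamma)P(v^J-v^0).
\]
The first two terms on the right have span at most $s/8$ each. By
Lemma~\ref{l-error}, the third has span at most
$(1-\gamma)H\big(s+\rho(v^J)\big)$. Since
$T(v^J)-v^J=d^J+V(r+Pv^J)-V(q^J)$, \eqref{e-nonexp} gives
\[
\rho(v^J)\leq\frac{3s}{8}+\frac{s+\rho(v^J)}{12},
\]
which rearranges to $\rho(v^J)\leq s/2$.
\end{proof}

\begin{corollary}\label{c-exist}
Equation~\eqref{e-erg} has a unique solution.
\end{corollary}
\begin{proof}
Lemma~\ref{l-halve}, used with exact offsets and $p<1$, shows that there is a
sequence of vectors whose residuals tend to $0$. Once normalized by $v_c=0$,
it is a Cauchy sequence by Lemma~\ref{l-error}, and its limit has residual
$0$. Uniqueness is the case $s=0$ of Lemma~\ref{l-error}.
\end{proof}

\section{Restarted value iteration for ergodic problems}\label{s-erg}

\subsection{Reaching a small residual}
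Algorithm~\ref{alg-solve} has two modes. In the \emph{exact} mode,
$\texttt{Offset}(v)$ returns $r+Pv$. In the \emph{sampled} mode, it returns
$r+\hP v$ for a new $M$-sample $\hP$.

\begin{algorithm}[ht]
\caption{Restarted incremental value iteration:
$\texttt{Solve}(\epsilon,\delta)$}
\label{alg-solve}
\begin{algorithmic}[1]
\State Let $K\geq0$ be the least integer with $2^{1-K}R\leq\epsilon$
\State $L=\ln\big(2|E|(2K+1)/\delta\big)$, \quad
       $M=\lceil2L(64HR/\epsilon)^2\rceil$, \quad $v=0$
\State \textbf{repeat} $K$ times:
       $v\gets\texttt{Epoch}(v,\texttt{Offset}(v))$
\State $v\gets v-v_ce$, \quad $\eta=V_c(\texttt{Offset}(v))$
\State \Return $(\eta,v)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p-solve}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg-solve}
satisfies $\rho(v)\leq\epsilon$ and $|\eta-T_c(v)|\leq\epsilon$. The running
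times of the exact and sampled modes are, respectively,
\[
O\big((K+1)(|S||E|+|E|H^2L)\big)
\quad\text{and}\quad
O\big((K+1)|E|H^2L(1+R^2/\epsilon^2)\big).
\]
\end{proposition}
\begin{proof}
Let $s_k=2^{1-k}R$, so that $\rho(0)\leq s_0=2R$. Suppose that
$\rho(v)\leq s_k$ after $k\leq K$ epochs. Lemma~\ref{l-error} with $v'=0$
gives $\spn(v)\leq4HR$. So the next offset is within $\epsilon/16$ of $r+Pv$
in the sup-norm, except with probability $p$ (in the sampled mode, apply
Lemma~\ref{l-azuma} to a single $M$-sample). If $k<K$, then $\epsilon<s_k$,
and by Lemma~\ref{l-halve} the next epoch brings the residual to at most
$s_{k+1}$, except with probability $p$. If $k=K$, then $\rho(v)\leq\epsilon$,
and $|\eta-T_c(v)|\leq\epsilon/16$ by~\eqref{e-mono}. These conditional
failure probabilities add up to $(2K+1)p=\delta$.

An epoch costs $O(Jm|E|)=O(|E|H^2L)$, and an offset costs $O(|S||E|)$ or
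$O(M|E|)$.
\end{proof}

\subsection{Computing a scaling}
Proposition~\ref{p-solve} and Lemma~\ref{l-error} already give approximations
of $\eta^\star$ and $v^\star$. To deliver $\varphi$ as well, we inflate a
rough approximation of $\hit$, as is done in~\cite{AGQS}.

\begin{proposition}\label{p-scal}
One call of $\texttt{Solve}(1/3,\delta)$, on a game with $R=1$, the same $H$
and at most $|E|$ triples, yields with probability at least $1-\delta$ a
scaling $\varphi$ such that $\hit\leq\varphi\leq2He$.
\end{proposition}
\begin{proof}
Make $c$ absorbing with reward $0$. In the other states, set the reward to $1$
and let MAX choose both $a$ and $b$. The new game has the operator
\[
T'_c(u)=u_c,\qquad T'_i(u)=1+\max_{a,b}P_i^{ab}u\quad(i\neq c).
\]
Its maximal hitting times are $\hit_i$ for $i\neq c$ and $1$ for $i=c$, so it
satisfies Assumption~\ref{a-hit}. By Lemma~\ref{l-hit}, $T'$ fixes the vector
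obtained from $\hit$ by setting entry $c$ to zero.

With probability at least $1-\delta$, the call returns a vector $u$ with
$u_c=0$ and $\spn(T'(u)-u)\leq1/3$. Entry $c$ of $T'(u)-u$ vanishes, so all
its entries are at most $1/3$. This fact and Lemma~\ref{l-error} for the new
game give, respectively,
\[
u_i\geq\tfrac23+\max_{a,b}P_{(c)i}^{ab}\,u,\qquad
|u_i-\hit_i|\leq\tfrac13\hit_i\qquad(i\neq c).
\]
Set $\varphi_i=\frac32u_i$ for $i\neq c$, and $\varphi_c=2H$. For $i\neq c$,
we get~\eqref{e-scal} and $\hit_i\leq\varphi_i\leq2\hit_i$. For $i=c$,
Lemma~\ref{l-hit} gives
$1+P_{(c)c}^{ab}\,\varphi\leq1+2(\hit_c-1)\leq\varphi_c$.
\end{proof}

\subsection{The complexity theorem}

\begin{theorem}\label{th-main}
Let Assumption~\ref{a-hit} hold, and let $\epsilon>0$ and $\delta\in(0,1)$.
Put $\kappa=\log_2(2+R/\epsilon)$ and $\ell=\ln(2|E|\kappa/\delta)$. In either
of the times
\[
O\big((|S||E|+|E|H^2\ell)\,\kappa\big),\qquad
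O\big(|E|H^2(1+R^2/\epsilon^2)\,\kappa\ell\big),
\]
one can compute $\varphi,w\in\R^n$ such that, with probability at least
$1-\delta$:
\begin{enumerate}
\item $\varphi$ is a scaling and $\|\varphi\|_\infty\leq2H$;
\item $\|w-w^\star\|_\infty\leq\epsilon$, where $w^\star$ is the fixed point
      of $T^\varphi$;
\item $\eta=w_c$ and $v=\varphi(w-w_ce)$ satisfy
      $|\eta-\eta^\star|\leq\epsilon$ and $\|v-v^\star\|_\infty\leq H\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Obtain $\varphi$ from Proposition~\ref{p-scal} with failure probability
$\delta/2$, and $(\eta,v)$ from $\texttt{Solve}(\epsilon/3,\delta/2)$. By
Proposition~\ref{p-solve}, the exact and sampled modes give the two stated
times. Suppose that both calls succeed, and let $w=\eta e+\varphi^{-1}v$.
Since $\rho(v^\star)=0$ and $T_c(v^\star)=\eta^\star$, Lemma~\ref{l-error}
gives
\[
|\eta-\eta^\star|\leq|\eta-T_c(v)|+\rho(v)\leq\tfrac23\epsilon,\qquad
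|v-v^\star|\leq\tfrac13\epsilon\,\hit .
\]
The second item follows from $\hit\leq\varphi$, and the third from
$\hit\leq He$.
\end{proof}

Since $H\geq1$, both running times are within the bounds~\eqref{e-old}, whose
logarithms are read, as usual, as being at least $1$.

\section{Comparison with alternative proofs}\label{s-comp}

\subsection{The steps that are no longer needed}
The proof in~\cite{AGQS} extends the six subroutines of~\cite{SWWY}, and their
analysis, to structured sub-Markovian operators in weighted sup-norms. It
shows that the hitting time operator and $T^\varphi$ are contractions, and
applies the extension to each. Here no operator is shown to contract in a
weighted norm, and $\varphi$ plays no part in the computation of $(\eta,v)$.

The later work on MDPs suggests two other routes, each of which would have to
be adapted to games. The first is to restart the sampled Halpern iteration
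of~\cite{LBC} under a sharpness bound from~\cite{ZC}. Besides an analogue of
Lemma~\ref{l-error}, this relies on the $O(1/k)$ residual estimate for inexact
Halpern iteration with varying weights, on batch sizes adapted to the observed
increments, and on a bound for their sum. With a constant damping factor, all
of this is replaced by the inequality $\spn(d^{j+1})\leq\gamma\spn(d^j)$. The
second route, that of~\cite{CWCS}, shows that the solution map of the
corrected discounted problem is a contraction, and then invokes the
convergence theorem of a discounted solver. Lemma~\ref{l-halve} does the work
of both steps.

These papers have other aims, and prove things that we do not. They cover
wider classes of MDPs, \cite{LBC,ZC} need no prior bound such as $H$, and
\cite{CWCS,ZC} reach minimax sample complexities in suitable regimes. We make
no claim of optimality for Theorem~\ref{th-main}.

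\subsection{A cyclic example: the role of damping}
Take the $0$-player example of~\cite{AGQS}, in which $T(v)=r+Pv$ with
$P=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $H=2$. Every
sample equals $P$, and $P$ acts as $-1$ on $\R^2$ modulo constants. So
$d^j=(-\gamma)^jd^0$ modulo constants, and an epoch multiplies the residual by
\[
\Big|1-2\sum_{j<J}(-\gamma)^j\Big|
=\frac{|1-\gamma-2(-\gamma)^J|}{1+\gamma}.
\]
This factor is $1$ for ordinary value iteration ($\gamma=1$), and is below
$0.03$ with the parameters of Algorithm~\ref{alg-epoch}. The terms $1-\gamma$
and $\gamma^J$ correspond to the two deterministic errors in
Lemma~\ref{l-halve}: the error due to damping, and the last increment.

\end{document}
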